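# How Close Can an Attention Vote Come to Bayesian In-Context Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular account of in-context learning (ICL) holds that an attention head performs kernel regression: it takes a weighted vote over the demonstration labels, and the vote approximates Bayesian inference over the pre-training tasks. The kernel behind this account is bilinear and need not be positive, while attention weights always are. We determine what positivity costs. Consider $k$ tasks, $m$ labels and $n$ demonstrations, and let the kernel be chosen with full knowledge of the tasks. If the weight of a demonstration depends only on its input and the test input, the worst-case distance from the Bayesian prediction is $\Theta_{k,m}\big(n^{-2/(k(m-1)+3)}\big)$. If the weight may also depend on the demonstration's own label, it is $\Theta_k\big((m/n)^{2/(k+2)}\big)$. One softmax head of width $O(km)$ attains each rate, with no assumption on smoothness, input length, task separation or the tasks' input distributions. The lower bounds hold for every positive kernel of the given kind, on hidden Markov models with $O(\log n)$ states. Thus the rate $n^{-1/2}$ of signed kernels survives positivity in only one case, that of two tasks and keys that see the labels.

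## 1 Introduction

A language model can label a new input after reading a few labeled examples. Xie et al. (2022) model this ability as Bayesian inference in a mixture of hidden Markov models (HMMs). Han et al. (2025) propose that a Transformer approximates the inference by kernel regression,

$$\hat{\mathbf y}=\frac{\sum_{i=1}^n \mathbf e(y_i)\,K(x_{\rm test},x_i)}{\sum_{i=1}^n K(x_{\rm test},x_i)},\tag{1}$$

where $\mathbf e(y)$ is a one-hot vector and $K$ is a whitened inner product of HMM operators. They support the proposal by substituting the attention weights of GPT-J for $K$, which recovers many of the model's predictions.

Their theory and their experiment differ in two respects. First, a whitened inner product can be negative, and an attention weight cannot. Second, much of the attention they measure falls on label tokens. A key at such a position has read both $x_i$ and $y_i$, whereas the kernel in (1) reads only $x_i$.

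We therefore ask: *how well can the best positive kernel imitate Bayesian inference, and does it help to let the kernel see the labels?* We optimize over all positive kernels, so the answer does not depend on the representation that earlier layers compute for a demonstration.

Section 4 gives the answer up to constant factors. The following table shows the worst-case number of demonstrations needed for error $\varepsilon$. Its first row is a classical calculation, included for comparison.

| Weights | Demonstrations | $k=4,\ m=5$ |
|---|---|---|
| Signed | $O_{k,m}(\varepsilon^{-2})$ | $\varepsilon^{-2}$ |
| Positive, keys see $(x_i,y_i)$ | $\Theta_k(m\,\varepsilon^{-(k+2)/2})$ | $\varepsilon^{-3}$ |
| Positive, keys see $x_i$ | $\Theta_{k,m}(\varepsilon^{-(k(m-1)+3)/2})$ | $\varepsilon^{-9.5}$ |

Section 5 describes the hard instances and the optimal heads. Appendix A contains the proofs.

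## 2 Related Work

### 2.1 In-Context Learning as Bayesian Inference

Our setting comes from Xie et al. (2022) and Han et al. (2025). For their bilinear kernel, the latter state an error of order $n^{-1/2}$ plus a task-dependent constant. They relate that kernel to softmax by analogy. We do not use their theorem. The role of label positions has also been documented empirically by Wang et al. (2023).

### 2.2 Statistical Rates for Attention

The closest analyses fix the form of the kernel. Collins et al. (2024) bound the loss and the optimal scale of the kernel $\exp(x^\top Mx')$, for Lipschitz tasks with inputs on an ellipsoid. Their keys ignore the labels. Zuo et al. (2025) show that boundary bias forces squared error $\Omega(n^{-3/(d+3)})$ on bandwidth-tuned kernel regression in $\mathbb R^d$. He et al. (2025) compare one head with several for Gaussian linear regression. Such lower bounds leave open that a better representation would do better. Ours cover every representation, and our matching upper bounds need no geometry on the inputs.

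Deeper Transformers attain minimax rates on Hölder and Besov classes by implementing richer estimators (Ching et al., 2026; Anato et al., 2026). Anato et al. also separate such estimators from rules that are affine in the responses. Le et al. (2026) study a head whose scores combine label and input to locate a threshold. Opazo (2026) bounds the feature rank of nonnegative attention, which is a different resource from ours. To our knowledge, neither rate in this paper was known.

### 2.3 Tools from Convex Geometry

The exponents originate in the theorem of Dudley (1974) and Bronshtein and Ivanov (1975) that a convex body in the unit ball of $\mathbb R^d$ is $\epsilon$-close to a polytope of size $O(\epsilon^{-(d-1)/2})$. That theorem does not suffice here, because each task reweights the inputs differently. Our substitute borrows the parametrization of Minty (1962), the maximal lotteries of Fishburn (1984), and the idea of peeling coresets (Agarwal et al., 2008). Selecting a few groups through polynomial keys follows the use of cyclic polytopes by Sanford et al. (2023).

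## 3 Formulation

### 3.1 Preliminaries: Hidden Markov Models

Let $\mathcal X$ be a finite set of inputs, and let $\mathcal Z=\mathcal X\times[m]$ be the set of demonstrations. A *task family* consists of distributions $P_1,\dots,P_k$ on $\mathcal Z$. Throughout, $k,m\ge2$.

In an HMM mixture, task $\theta$ has a start state $s_\theta$, and $P_\theta$ is the law of the input and label emitted from that state. A delimiter follows, and the chain returns to $s_\theta$.

Write $\mu_\theta$ for the input marginal of $P_\theta$ and $f_\theta(x)=(f_\theta(y|x))_{y\in[m]}$ for its conditional label distribution, chosen arbitrarily if $\mu_\theta(x)=0$. Let $\bar P=\frac1k\sum_\theta P_\theta$ be the pre-training distribution and $\mu$ its input marginal. We discard inputs with $\mu(x)=0$.

### 3.2 In-Context Learning

A task $\theta$ is drawn uniformly. The prompt consists of $z_i=(x_i,y_i)\sim P_\theta$ for $i\le n$ and $x_{\rm test}\sim\mu_\theta$, all independent given $\theta$. The Bayesian prediction is

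$$\mathbf b_n=\sum_{\theta'}P(\theta'\mid\text{prompt})\,f_{\theta'}(x_{\rm test}).$$

A *positive kernel* is any function $K:\mathcal X\times\mathcal Z\to(0,\infty)$. Its vote and its risk are

$$\hat{\mathbf y}=\frac{\sum_i\mathbf e(y_i)K(x_{\rm test},z_i)}{\sum_iK(x_{\rm test},z_i)},\qquad R_n(K)=\mathbb E\|\hat{\mathbf y}-\mathbf b_n\|_1 .\tag{2}$$

We call $K$ *label-blind* if $K(x,(x',y'))$ does not depend on $y'$. An unrestricted positive kernel is *label-aware*.

A *softmax head of width $w$* is a kernel $\exp\langle q(x),\kappa(z)\rangle$ with arbitrary maps $q,\kappa$ into $\mathbb R^w$. With one-hot keys, every positive kernel has this form for some $w$.

### 3.3 Assumptions

**Assumption 1 (Pre-trained kernel).** The kernel may depend on $n$ and on the whole family $P_1,\dots,P_k$. It is fixed before the task and the prompt are drawn.

**Remark.** This grants ideal pre-training. We place no condition on the family. In particular, two tasks may be arbitrarily close, and their input distributions may be arbitrarily far apart.

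## 4 Theoretical Analysis

### 4.1 The Optimal Rates of Positive Kernels

**Theorem 1.** For every task family and every $n\ge1$, there are softmax heads of width $6km+4$ with the following guarantees.

(a) One is label-blind and satisfies $R_n\le C_{k,m}\,n^{-2/(k(m-1)+3)}$.

(b) One is label-aware and satisfies $R_n\le C_k\,(m/n)^{2/(k+2)}$.

Neither the constants nor the width depend on the input length or the number of hidden states. Both rates are optimal, already on small HMMs.

**Theorem 2.** For every $l\ge1$ there are two HMM mixtures with $k$ tasks, $m$ labels and inputs in $\{0,1\}^l$, with the following properties.

(a) The first has $O_{k,m}(l)$ states. If $C_{k,m}\le n\le2^l$, every label-blind kernel satisfies
$$R_n\ge c_{k,m}\,n^{-2/(k(m-1)+3)} .$$
The same bound holds for every rule $\sum_i\alpha_i\mathbf e(y_i)$ in which the probability vector $\alpha$ is an arbitrary function of $(x_1,\dots,x_n,x_{\rm test})$.

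(b) The second has $O_k(l)$ states. If $C_km\le n\le2^l$, every positive kernel satisfies
$$R_n\ge c_k\,(m/n)^{2/(k+2)} .$$

Taking $l=\lceil\log_2n\rceil$ gives the worst-case rates in the abstract. Some upper limit on $n$ is necessary, since a long enough prompt contains many exact copies of the test input. Both theorems also hold with the true distribution $f_\theta(x_{\rm test})$ in place of $\mathbf b_n$.

### 4.2 Insights Provided by the Rates

**The sign of the kernel matters.** A whitened bilinear kernel of suitably normalized HMM features, with the vote clipped at zero, has risk $O(m\sqrt{k/n}+k/\sqrt n)$ on every family (Appendix A.1). With three or more tasks, no positive kernel matches this rate in general. Passing from a dot product to a softmax therefore changes the statistical problem.

**Label-aware keys remove $m$ from the exponent.** A label-blind head uses one set of weights to match $k(m-1)$ conditional probabilities. A label-aware head can treat each label separately, and for each label it matches only a posterior over tasks, which has $k-1$ degrees of freedom. This is a statistical advantage of forming keys at label positions. By Theorem 2(a), it cannot be recovered through positional encodings, through keys that read all the other inputs, or through averaging many label-blind heads.

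**Different input distributions do not change the exponent.** Matching the tasks' input likelihoods would add $k-1$ dimensions to the label-blind problem. This turns out to be unnecessary. Theorem 1(a) allows arbitrary input distributions, and the family that attains its rate has a common one.

**Remaining challenges.** Our loss compares probability vectors, and the rates for the most likely label alone may be different. We also do not determine how the constants grow with $k$.

## 5 Analysis of the Constructions

For an integer $s\ge1$, take $s$ disjoint blocks of $b=\lfloor l/s\rfloor$ bits of $x\in\{0,1\}^l$, and read them as binary fractions:

$$t_j(x)=\sum_{i=1}^b2^{-i}x_{j,i},\qquad t(x)=(t_1(x),\dots,t_s(x))\in[0,1)^s .$$

For $s=0$, the vector $t(x)$ is empty.

### 5.1 Which Tasks Are Hard for Label-Blind Keys?

Let $D=k(m-1)$ and $s=D-1$. Put $t_0=0$ and $t_D=-(t_1+\dots+t_{D-1})$. Draw an input $x$ and a hidden *topic* $c\in\{0,\dots,D\}$ with joint probability proportional to $e^{t_c(x)}$. Identify $[D]$ with the pairs $(\theta,y)$, $y<m$. Task $\theta$ outputs $y$ if the topic is $(\theta,y)$, and outputs $m$ ("other") if the topic is not one of its own. We call this the **topic family**.

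The topic posteriors lie on a curved convex surface of dimension $s$. Informally, positive weight at distance $h$ from the test input causes bias of order $h^2$, which no other positive weight can cancel. Only about $nh^s$ demonstrations lie closer. Balancing $h^2$ against $(nh^s)^{-1/2}$ gives the exponent $2/(s+4)$.

### 5.2 Which Tasks Are Hard for Label-Aware Keys?

Let $s=k-2$. For $k\ge3$, set

$$u_\theta(x)=e^{t_\theta(x)}\ \ (\theta\le k-2),\qquad u_{k-1}=1,\qquad u_k=u_1+\dots+u_{k-1}.$$

For $k=2$, set $u_1=1$ and $u_2=2$. With $J=\{1,\dots,\lfloor m/2\rfloor\}$ and normalizing constants $Z_\theta$, define the **odds family** by

$$P_\theta(x,y)=\frac{2^{-l}}{Z_\theta}\cdot\begin{cases}u_\theta(x)^2/|J|,&y\in J,\\ u_\theta(x)/(m-|J|),&y\notin J.\end{cases}\tag{3}$$

The odds of $J$ under task $\theta$ equal $u_\theta(x)$, so the odds of the last task are the sum of the others. Any averaging of inputs violates this identity in the same direction, even when each label has its own weights.

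### 5.3 What Do the Optimal Heads Attend To?

The heads of Theorem 1 use disjoint weighted groups of demonstrations, which we call *prototypes*. A test input attends to a few prototypes whose biases cancel for all tasks at once, or to exact copies of itself if those are frequent enough.

With a common input distribution, prototypes can be found by minimizing convex potentials of the predictions. In general, comparisons between inputs depend on the likelihoods at both inputs, and a minimizer need not exist. The comparisons remain antisymmetric, however. We can therefore use an equilibrium of a symmetric zero-sum game in place of the minimizer.

## 6 Conclusions and Future Work

A single attention vote can converge to Bayesian inference on every finite family of tasks, at a rate independent of the input length. We found the exact rate for label-blind and for label-aware keys. The comparison suggests an experiment: removing label information from the keys of ICL heads, while keeping it in the values, may damage calibration more as the number of labels grows. Whether training finds heads with the optimal rates is open.

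## 7 Limitations

The results concern votes of the form (2). They do not limit networks that combine heads with negative coefficients, store more than the label in the values, or process the vote further. Theorem 2(b) assumes that each key reads only its own demonstration. The upper bounds use unrestricted query and key maps and large logits. The rates are worst-case, and we report no experiments.

## A Proofs

We write $\mathbb E_\theta$ for expectation under task $\theta$ and $(X,Y)$ for a generic demonstration. For a fixed test input $x$, define

$$\mathcal E_\theta(x)=\mathbb E_\theta\|\hat{\mathbf y}-f_\theta(x)\|_1,\qquad \rho_\theta(x)=\frac{\mu_\theta(x)}{k\mu(x)} .$$

The risk against the true label distribution is

$$\tilde R_n=\sum_x\mu(x)\sum_\theta\rho_\theta(x)\,\mathcal E_\theta(x).$$

### A.1 Two Elementary Estimates

**Lemma 1.** Let $a_{\theta\theta'}=\sum_z\sqrt{P_\theta(z)P_{\theta'}(z)}$. For every prediction rule,

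$$|R_n-\tilde R_n|\le\max_\theta\sum_{\theta'\ne\theta}a_{\theta\theta'}^n\sqrt{8(1-a_{\theta\theta'})}\le\frac{2k}{\sqrt n}.$$

*Proof.* It suffices to bound $\mathbb E_\theta\|\mathbf b_n-f_\theta(x_{\rm test})\|_1$. Let $L_\theta$ be the likelihood of the prompt. The posterior probability of $\theta'$ is at most $L_{\theta'}/(L_\theta+L_{\theta'})\le\sqrt{L_{\theta'}/L_\theta}$. Writing $a=a_{\theta\theta'}$, task $\theta'$ therefore contributes at most

$$a^n\sum_x\sqrt{\mu_\theta(x)\mu_{\theta'}(x)}\,\|f_\theta(x)-f_{\theta'}(x)\|_1 .$$

Let $a_x=\sum_y\sqrt{f_\theta(y|x)f_{\theta'}(y|x)}$. Cauchy–Schwarz bounds the norm by $\sqrt{8(1-a_x)}$. Since $\sum_x\sqrt{\mu_\theta\mu_{\theta'}}\le1$ and $\sum_x\sqrt{\mu_\theta\mu_{\theta'}}\,a_x=a$, a second application bounds the sum by $\sqrt{8(1-a)}$. Finally, $8(1-a)a^{2n}\le4/n$. ∎

**Lemma 2.** Let $w=K(x,\cdot)>0$ and $\beta\ge0$. Then

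$$\frac\beta2\,\mathcal E_\theta(x)\le\big\|\mathbb E_\theta[w\,\mathbf e(Y)]-\beta f_\theta(x)\big\|_1+\frac1{\sqrt n}\sum_y\big(\mathbb E_\theta[w^2\mathbf 1_{Y=y}]\big)^{1/2}.\tag{4}$$

*Proof.* Let $S=\frac1n\sum_iw(z_i)\mathbf e(y_i)$, so that $S=\|S\|_1\hat{\mathbf y}$. Then

$$\|\beta\hat{\mathbf y}-S\|_1=\big|\beta-\|S\|_1\big|\le\|S-\beta f_\theta(x)\|_1 .$$

Hence $\beta\|\hat{\mathbf y}-f_\theta(x)\|_1\le2\|S-\beta f_\theta(x)\|_1$. Bound the expected error of each coordinate of $S$ by its bias plus its standard deviation. ∎

**Remark (signed kernels).** The comparison in Section 4.2 is the projection estimator of Čencov (1962). Let

$$\phi(x)=\big(P_\theta(x,y)/\mu(x)\big)_{\theta,y},\qquad \Sigma=\mathbb E_\mu\phi\phi^\top,\qquad K(x,x')=\phi(x)^\top\Sigma^+\phi(x').$$

The reproducing property gives $\mathbb E_\theta[K(x,X)\mathbf 1_{Y=y}]=\phi_{\theta,y}(x)$. So the first term of (4) vanishes for $\beta=k\rho_\theta(x)$. Set negative coordinates of $S$ to zero before normalizing, and output any distribution if nothing remains. This preserves (4). Since $\mathbb E_{\mu\otimes\mu}K^2=\operatorname{rank}\Sigma\le km$, Cauchy–Schwarz gives $\tilde R_n\le2m\sqrt{k/n}$.

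### A.2 Constructing Prototypes

In this subsection, fix $d\ge1$ and $0<\epsilon\le\sigma\le1$, with $\sigma=1$ if $d=1$. Define tolerances $\epsilon_c=\epsilon$ for $c<d$ and $\epsilon_d=\epsilon/\sigma$, and put

$$N=\sigma^{1/4}\epsilon^{-(d-1)/2}.$$

The factor $\sigma^{1/4}$ will remove logarithmic losses from Theorem 1(a).

**Lemma 3.** There is a set $\mathcal F$ of at most $C_dN$ tuples $\Phi=(\Phi_1,\dots,\Phi_d)$ of functions on $[0,1]$ with the following property. For all $p\in[0,1]^d$ and $u\in\mathbb R^d$ with $\|u\|_\infty=1$, some $\Phi\in\mathcal F$ satisfies

$$u_c(p'-p_c)\le\Phi_c(p')-\Phi_c(p_c)+\frac1d\sum_j\epsilon_j|u_j|\qquad\text{for all }c\in[d],\ p'\in[0,1].\tag{5}$$

*Proof.* First consider one coordinate, with $|u|\le\alpha$ and an allowed error $0<\eta\le\alpha$. For $\Phi(p)=\zeta p+\alpha p^2/2$ and $\Delta=p'-p$,

$$u\Delta-\big(\Phi(p')-\Phi(p)\big)=(u-\alpha p-\zeta)\Delta-\frac{\alpha\Delta^2}2\le\frac{(u-\alpha p-\zeta)^2}{2\alpha}.$$

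This is at most $\eta$ for some $\zeta$ in a $\sqrt{\alpha\eta}$-net of $[-2\alpha,\alpha]$. Such a net needs at most $3\sqrt{\alpha/\eta}$ points.

Now choose a coordinate with $u_c=\pm1$, and use $\Phi_c(p)=\pm p$ there, with no error. There are at most $2d$ such choices. For the other $d-1$ coordinates, distinguish two cases.

- If $|u_d|\ge\sqrt\sigma$, then $\sum_j\epsilon_j|u_j|\ge\epsilon/\sqrt\sigma$. Take $\alpha=1$ and $\eta=\epsilon/(d\sqrt\sigma)$. This uses at most $C_d\sigma^{(d-1)/4}\epsilon^{-(d-1)/2}\le C_dN$ tuples.
- If $|u_d|<\sqrt\sigma$, the chosen coordinate is not $d$. Take $\eta=\epsilon/d$, with $\alpha=\sqrt\sigma$ in coordinate $d$ and $\alpha=1$ elsewhere. This also uses at most $C_dN$ tuples. ∎

**Lemma 4.** Let $U$ be a finite set with masses $0<\omega(z)\le\tau$ and total mass $\omega(U)\ge\tau$. Let $\Gamma$ be an antisymmetric $U\times U$ matrix of rank at most $2d$. There is a probability vector $G$ on $U$ such that

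$$G\le\omega/\tau,\qquad\omega(\operatorname{supp}G)\le(2d+2)\tau,\qquad(\Gamma G)(z)\le0\ \text{ for all }z\notin\operatorname{supp}G .$$

*Proof.* Let $\mathcal G$ be the polytope of probability vectors bounded by $\omega/\tau$. It contains $\omega/\omega(U)$. By the minimax theorem and antisymmetry, some $G_0\in\mathcal G$ satisfies $H^\top\Gamma G_0\le0$ for all $H\in\mathcal G$.

Let $G$ be a vertex of $\{H\in\mathcal G:\Gamma H=\Gamma G_0\}$. This set is a box cut by at most $2d+1$ independent equations. So at most $2d+1$ coordinates of $G$ lie strictly between their bounds, and each has $\omega$-mass at most $\tau$. The coordinates at their upper bounds have total $\omega$-mass at most $\tau$. This proves the second claim.

Since $G^\top\Gamma G=0$, some $z_0\in\operatorname{supp}G$ has $(\Gamma G)(z_0)\le0$. Suppose $(\Gamma G)(z)>0$ for some $z\notin\operatorname{supp}G$. Moving a little mass from $z_0$ to $z$ gives $H\in\mathcal G$ with $H^\top\Gamma G_0=H^\top\Gamma G>0$, a contradiction. ∎

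**Lemma 5 (Prototypes).** Let $U$ be a finite set with positive masses $\omega$, and let $p,r:U\to[0,1]^d$ be arbitrary maps. There are probability vectors on $U$ with disjoint supports, called prototypes, and a probability vector $W_z$ for each $z\in U$, such that:

1. $W_z$ is the point mass at $z$ or a mixture of at most $d+1$ prototypes.
2. For all $z$ and $c$,
$$\Big|\sum_{z'}W_z(z')\,r_c(z)r_c(z')\big(p_c(z')-p_c(z)\big)\Big|\le\epsilon_c .$$
3. With $M(z)=\max_{z'}W_z(z')/\omega(z')$,
$$\sum_z\omega(z)\sqrt{M(z)}\le C_d\sqrt{N\,\omega(U)} .$$

*Proof.* For $\Phi\in\mathcal F$, define

$$\Gamma_\Phi(z,z')=\sum_cr_c(z)r_c(z')\big[\Phi_c(p_c(z'))-\Phi_c(p_c(z))\big].$$

This matrix is antisymmetric and has rank at most $2d$.

*Construction.* Fix $0<\tau_0<\min_z\omega(z)$ and let $\tau_j=2^j\tau_0$. We remove points in rounds $j=0,1,\dots$. In round $j$, the *pool* consists of the points not yet removed whose mass is at most $\tau_j$. Go through the tuples $\Phi\in\mathcal F$ in turn:

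- If the current pool has mass less than $\tau_j$, remove all of it and end the round.
- Otherwise, apply Lemma 4 to the current pool with $\tau_j$ and $\Gamma_\Phi$. Record the resulting prototype $G_{j,\Phi}$ and remove its support.

The prototypes have disjoint supports. Round $0$ removes nothing, and every point has been removed after a round with $\tau_j>\omega(U)$. Round $j$ removes mass at most $N'\tau_j$, where $N'=(2d+2)|\mathcal F|$.

*Choice of $W_z$.* Suppose $z$ is removed in round $j\ge1$. If $\omega(z)>\tau_{j-1}$, let $W_z$ be the point mass at $z$.

Otherwise, $z$ stayed in the pool throughout round $j-1$. That round therefore produced a prototype for every $\Phi$, and $(\Gamma_\Phi G_{j-1,\Phi})(z)\le0$ for each of them. Define vectors in $\mathbb R^d$ by

$$\psi_c(z')=r_c(z)r_c(z')\big(p_c(z')-p_c(z)\big),\qquad v_\Phi=\sum_{z'}G_{j-1,\Phi}(z')\,\psi(z').$$

We claim that the convex hull of the $v_\Phi$ meets the box $\prod_c[-\epsilon_c,\epsilon_c]$. If it does not, strict separation gives $u$ with $\|u\|_\infty=1$ and $\langle u,v_\Phi\rangle>\sum_c\epsilon_c|u_c|$ for every $\Phi$. Take the tuple $\Phi$ that Lemma 3 assigns to $p(z)$ and $u$. Multiplying (5) by $r_c(z)r_c(z')\in[0,1]$ and summing over $c$ gives

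$$\langle u,\psi(z')\rangle\le\Gamma_\Phi(z,z')+\sum_c\epsilon_c|u_c| .$$

Averaging over $z'\sim G_{j-1,\Phi}$ contradicts the separation. By Carathéodory's theorem, a mixture $W_z$ of at most $d+1$ prototypes from round $j-1$ satisfies item 2.

*The bound on $M$.* In both cases $M(z)\le1/\tau_{j-1}=2/\tau_j$. Splitting the following sum where $N'\tau_j$ passes $\omega(U)$ gives two geometric series:

$$\sum_z\omega(z)\sqrt{M(z)}\le\sum_j\min\{\omega(U),N'\tau_j\}\sqrt{2/\tau_j}\le10\sqrt{N'\omega(U)} .\qquad∎$$

**Lemma 6.** Let a finite set be partitioned into blocks, and let $g$ be a positive function on it. Call a function $w\ge0$ *$L$-sparse* if it is nonzero on at most $L$ blocks, and on each of these it is either a multiple of $g$ or supported at one point. There is a single key map $\kappa$ into $\mathbb R^{6L+4}$ such that every nonzero $L$-sparse $w$ is a pointwise limit of functions $\exp\langle q,\kappa(\cdot)\rangle$.

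*Proof.* Let $\gamma(z)$ be the number of the block containing $z$, and let $\iota$ number the points injectively. Let $\kappa$ list $\log g$ and the monomials $\gamma^i\iota^j$ with $0\le i\le2L$ and $0\le j\le2$.

Given $w$, let $A$ be the set of numbers of the blocks where it is nonzero. Interpolate polynomials $\pi_0,\pi_1,\pi_2$ of degree less than $L$ with the following values at $a\in A$:

- If $w=\lambda g$ on block $a$, the values are $(\log\lambda,\ 0,\ 0)$.
- Otherwise $w$ is supported on that block at one point $z_a$, and the values are $(\log(w(z_a)/g(z_a)),\ 1,\ \iota(z_a))$.

The function

$$\log g+\pi_0(\gamma)-\Lambda\Big[\prod_{a\in A}(\gamma-a)^2+\big(\pi_1(\gamma)\iota-\pi_2(\gamma)\big)^2\Big]$$

is linear in $\kappa$. It equals $\log w$ on the support of $w$, and it tends to $-\infty$ elsewhere as $\Lambda\to\infty$. ∎

### A.3 Proof of Theorem 1

In each part we build a nonnegative kernel from prototypes. Take as blocks the supports of the prototypes, together with all remaining points as singletons. Set $g=G/\omega$ on the support of a prototype $G$, and $g=1$ elsewhere. Every row $K(x,\cdot)$ below is then $km$-sparse.

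The right side of (4) is continuous in $w$, and $\mathcal X$ is finite. By Lemma 6, softmax heads of width $6km+4$ therefore satisfy the bounds derived below up to an arbitrarily small additive error. By Lemma 1, it suffices to bound $\tilde R_n$.

**Part (a).** Let $D=k(m-1)\ge2$, and let $\epsilon$ be the largest power of two not exceeding $n^{-2/(D+3)}$. Let $\sigma_\theta(x)$ be the smallest element of $\{1,\frac12,\dots,\epsilon\}$ that is at least $\rho_\theta(x)$. Partition $\mathcal X$ into *cells* according to the vector $(\sigma_1,\dots,\sigma_k)$.

Apply Lemma 5 in each cell with $\omega=\mu$, $d=D$ and $\sigma=\min_\theta\sigma_\theta$. The coordinates are the pairs $c=(\theta,y)$ with $y<m$, and

$$p_c(x)=f_\theta(y|x),\qquad r_c(x)=\rho_\theta(x)/\sigma_\theta .$$

Order the coordinates so that the last belongs to a task with $\sigma_\theta=\sigma$. Then $\epsilon_{(\theta,y)}\le\epsilon/\sigma_\theta$ for every coordinate. Define $K(x,x')=W_x(x')/\mu(x')$, which is zero outside the cell of $x$.

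Fix $x$ and $\theta$, and let $w=K(x,\cdot)$. If $\sigma_\theta=\epsilon$, then $\rho_\theta(x)\mathcal E_\theta(x)\le2\epsilon$ for any vote. Otherwise $r_c>1/2$ on the whole cell for $c=(\theta,y)$. In that case take

$$\beta=\mathbb E_\theta w=k\sigma_\theta\sum_{x'}W_x(x')r_c(x'),$$

which satisfies $\rho_\theta(x)\le\sigma_\theta\le\beta\le k$. For $y<m$, item 2 of Lemma 5 gives

$$\big|\mathbb E_\theta[w\mathbf 1_{Y=y}]-\beta f_\theta(y|x)\big|=k\sigma_\theta\Big|\sum_{x'}W_x(x')r_c(x')\big(p_c(x')-p_c(x)\big)\Big|\le2k\epsilon .$$

The differences on the left sum to zero over $y\in[m]$, so their $\ell_1$ norm is at most $4km\epsilon$. Also $\mathbb E_\theta w^2\le M(x)\beta\le kM(x)$. In both cases, using (4) in the second, we obtain

$$\rho_\theta(x)\mathcal E_\theta(x)\le8km\epsilon+2\sqrt{kmM(x)/n}.$$

At most $(j+1)^k$ cells have $\sigma=2^{-j}$. Item 3 of Lemma 5 and Cauchy–Schwarz over the cells give

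$$\sum_x\mu(x)\sqrt{M(x)}\le C_D\Big(\epsilon^{-(D-1)/2}\sum_{j\ge0}(j+1)^k2^{-j/4}\Big)^{1/2}\le C_{k,m}\,\epsilon^{-(D-1)/4}.$$

Hence

$$\tilde R_n\le C_{k,m}\big(\epsilon+\epsilon^{-(D-1)/4}n^{-1/2}\big)=O_{k,m}\big(n^{-2/(D+3)}\big).$$

**Part (b).** The claim is trivial for $n<m$, so let $\epsilon=(m/n)^{2/(k+2)}\le1$. Where $\bar P(z)>0$, let $\rho_\theta(z)=P_\theta(z)/(k\bar P(z))$ be the task posterior after one demonstration.

For each label $y$, apply Lemma 5 to $U_y=\{(x,y):\bar P(x,y)>0\}$ with

$$\omega=\bar P,\qquad d=k-1,\qquad\sigma=1,\qquad r\equiv1,\qquad p=(\rho_1,\dots,\rho_{k-1}).$$

Since the posteriors sum to one, $|\sum_{z'}W_z(z')\rho_\theta(z')-\rho_\theta(z)|\le k\epsilon$ for every $\theta\in[k]$. When $(x,y)$ and $z'$ both lie in $U_y$, define

$$K(x,z')=\bar P(y|x)\,\frac{W_{(x,y)}(z')}{\bar P(z')} .$$

Set $K=0$ otherwise.

Let $w=K(x,\cdot)$ and $\beta=k\rho_\theta(x)$. Labels with $\bar P(y|x)=0$ contribute nothing to (4). For the others,

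$$\mathbb E_\theta[w\mathbf 1_{Y=y}]=k\bar P(y|x)\sum_{z'}W_{(x,y)}(z')\rho_\theta(z'),\qquad\beta f_\theta(y|x)=k\bar P(y|x)\,\rho_\theta(x,y).$$

So the first term of (4) is at most $k^2\epsilon$. For the second term,

$$\frac1k\sum_\theta\big(\mathbb E_\theta[w^2\mathbf 1_{Y=y}]\big)^{1/2}\le\big(\mathbb E_{\bar P}[w^2\mathbf 1_{Y=y}]\big)^{1/2}\le\bar P(y|x)\sqrt{M(x,y)} .$$

Average over $x\sim\mu$, apply item 3 of Lemma 5, and use $\sum_y\sqrt{\bar P(U_y)}\le\sqrt m$. This gives

$$\tilde R_n\le2k^2\epsilon+C_k\,\epsilon^{-(k-2)/4}\sqrt{m/n}=O_k(\epsilon).\qquad∎$$

### A.4 Proof of Theorem 2

We start with three facts used in both parts.

*Realization by HMMs.* Each function $e^{\langle\lambda,t(x)\rangle}$ factors over the bits of $x$. So in both families, $P_\theta$ is a mixture of laws under which the bits and the label are independent. There are $D+1$ components in the topic family and $O(k^2)$ in the odds family. Represent each component by a path of $l+1$ states that emit the bits and the label. The state $s_\theta$ emits a fixed start token and enters a path with its mixture probability. Each path ends in a delimiter state that returns to $s_\theta$. This gives the stated numbers of states.

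*Small neighborhoods.* Fix a test input $x$, and let $m\le n\le2^l$. Put

$$h=(m/n)^{1/(s+4)},\qquad B=\{x':\|t(x')-t(x)\|_\infty\le h\}.$$

For $s\ge1$ we have $2^{-b}\le2n^{-1/s}\le2h$. Therefore

$$2^{-l}|B|\le(2h+2^{-b})^s\le(4h)^s,\qquad nh^s/m=h^{-4}.\tag{6}$$

For $s=0$ we have $B=\mathcal X$, and the resulting bound $2^{-l}|B|\le(4h)^s$ and the identity still hold.

*A moment inequality.* If $\xi_1,\dots,\xi_n$ are independent with a common mean, then

$$\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\le5\,\mathbb E\Big|\sum_i\xi_i\Big|.\tag{7}$$

To see this, let $S=\sum_i\xi_i$, let $S'$ be an independent copy, and let $\varepsilon_i$ be independent random signs. Symmetrization gives

$$\mathbb E\Big|\sum_i\varepsilon_i\xi_i\Big|\le\mathbb E|S-S'|+|\mathbb ES|\le3\,\mathbb E|S| .$$

Now apply Khintchine's inequality $\|\xi\|_2\le\sqrt2\,\mathbb E_\varepsilon|\sum_i\varepsilon_i\xi_i|$ (Szarek, 1976).

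**Part (a).** Use the topic family. Constants $c_0,C$ depend on $k$ and $m$ and may change from line to line.

Let $\Xi=\sum_{c=0}^De^{t_c}$ and $p_c=e^{t_c}/\Xi$. All tasks have the same input law, proportional to $\Xi$, and $f_\theta(y|x)=p_{(\theta,y)}(x)$ for $y<m$. The functions $\Xi$ and $p_c$ are bounded above and away from zero.

Put $\Delta_c=t_c(x')-t_c(x)$, so that $\sum_{c=1}^D\Delta_c=0$. Using $p_0=1-\sum_{c\ge1}p_c$, we obtain

$$\sum_{c=1}^D\Big(\frac1{Dp_c(x)}+\frac1{p_0(x)}\Big)\big(p_c(x')-p_c(x)\big)=\frac{\Xi(x)}{D\,\Xi(x')}\sum_{c=1}^D\big(e^{\Delta_c}-1-\Delta_c\big)\ge c_0\|t(x')-t(x)\|_\infty^2 .\tag{8}$$

Condition on all the inputs, which fixes the weights $\alpha$. Let

$$A=\sum_\theta\mathbb E_\theta\big[\|\hat{\mathbf y}-f_\theta(x)\|_1\,\big|\,\text{inputs}\big].$$

By Jensen's inequality, $\sum_{c\ge1}|\sum_i\alpha_i(p_c(x_i)-p_c(x))|\le A$. Averaging (8) with the weights $\alpha_i$ then gives

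$$\sum_{i:\,x_i\notin B}\alpha_i\le CAh^{-2}.$$

Under task $1$, the variables $\xi_i=\alpha_i(\mathbf 1_{y_i=1}-f_1(1|x_i))$ are conditionally independent and centered, and $|\xi_i|\ge c_0\alpha_i$. Their sum is the first coordinate of $\hat{\mathbf y}$ minus its conditional mean, so its conditional expected absolute value is at most $2A$. By (7), $\|\alpha\|_2\le CA$.

Let $n_B$ count the demonstrations with input in $B$. Then

$$1=\sum_i\alpha_i\le CA\big(h^{-2}+\sqrt{n_B}\big).$$

By (6), $\mathbb En_B\le Ch^{-4}$. The function $v\mapsto(h^{-2}+\sqrt v)^{-1}$ is convex and decreasing, and the inputs have the same law under every task. Hence $\sum_\theta\mathcal E_\theta(x)=\mathbb EA\ge c_0h^2$.

This holds for every $x$, and $s+4=D+3$. So $\tilde R_n\ge c_0n^{-2/(D+3)}$. The exponent is at most $2/5$, so Lemma 1 transfers the bound to $R_n$ once $n\ge C_{k,m}$.

**Part (b).** Use the odds family. Constants now depend only on $k$. By (3), the density of $P_\theta$ with respect to the uniform law on $\mathcal Z$ lies in $[c_0,C]$. Moreover,

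$$f_\theta(J|x)=\frac{u_\theta(x)}{1+u_\theta(x)}\in[\tfrac12,\,1-c_0].$$

*Step 1: distant weight causes bias.* For any $v\ge0$ on $\mathcal Z$, define

$$\delta_\theta(v)=\mathbb E_\theta\big[v\,(\mathbf 1_{Y\in J}-f_\theta(J|x))\big].$$

We claim that for every $\theta$,

$$\mathbb E_\theta[v\,\mathbf 1_{Y\in J}\mathbf 1_{X\notin B}]\le Ch^{-2}\sum_{\theta'}|\delta_{\theta'}(v)|.\tag{9}$$

For $k=2$ the left side is zero, so let $k\ge3$. Write $u_\theta=u_\theta(x)$ and $u'_\theta=u_\theta(x')$. Let $v_1(x')$ and $v_0(x')$ be the averages of $v(x',\cdot)$ over $J$ and over its complement. With $x'$ uniform,

$$\frac{Z_\theta(1+u_\theta)}{u_\theta}\,\delta_\theta(v)=\mathbb E_{x'}\Big[v_1\frac{u_\theta'^2}{u_\theta}-v_0u'_\theta\Big].$$

Add these identities for $\theta<k$ and subtract the one for $\theta=k$. The terms in $v_0$ cancel. The coefficient of $v_1$ is

$$\sum_{\theta<k}\frac{u_\theta'^2}{u_\theta}-\frac{u_k'^2}{u_k}=\sum_{\theta<k}u_\theta\Big(\frac{u'_\theta}{u_\theta}-\frac{u'_k}{u_k}\Big)^2\ge\frac12\max_{j\le s}\big(e^{t_j(x')-t_j(x)}-1\big)^2 .$$

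The inequality keeps only the terms $\theta=j$ and $\theta=k-1$, and uses $u_\theta\ge1$. The right side is at least $c_0h^2$ outside $B$. Together with the density bounds, this proves (9).

*Step 2: removing the random denominator.* Let $w=K(x,\cdot)$, and put

$$V=\sum_iw(z_i),\qquad S_\theta=\sum_iw(z_i)\big(\mathbf e(y_i)-f_\theta(x)\big),$$

so that $\hat{\mathbf y}-f_\theta(x)=S_\theta/V$. For $\lambda\ge0$, let $\varphi_\theta(\lambda)=\mathbb E_\theta e^{-\lambda w}$, and define the tilted law $Q_{\theta,\lambda}=e^{-\lambda w}P_\theta/\varphi_\theta(\lambda)$. Let $A_\theta(\lambda)$ be the expectation of $\|S_\theta\|_1$ when the $z_i$ are i.i.d. from $Q_{\theta,\lambda}$. Since $1/V=\int_0^\infty e^{-\lambda V}d\lambda$,

$$\mathcal E_\theta(x)=\int_0^\infty\varphi_\theta(\lambda)^nA_\theta(\lambda)\,d\lambda .\tag{10}$$

Each $\varphi_\theta$ decreases continuously from $1$ to $0$. Choose $\lambda_0$ with $\min_\theta\varphi_\theta(\lambda_0)^n=\frac12$, and let $\theta_0$ attain the minimum.

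*Step 3: bounding the total weight.* Fix $\lambda\le\lambda_0$, so that $\frac12\le\varphi_\theta(\lambda)\le1$ for all $\theta$. Put $v=we^{-\lambda w}$ and $A=\sum_\theta A_\theta(\lambda)$. Jensen's inequality gives $n|\delta_\theta(v)|\le A_\theta(\lambda)$. By (9),

$$n\,\mathbb E_\theta[v\,\mathbf 1_{Y\in J}\mathbf 1_{X\notin B}]\le Ch^{-2}A .\tag{11}$$

For the weight inside $B$, fix $y\in J$ and let $I_i=\mathbf 1\{x_i\in B,\ y_i=y\}$. Coordinate $y$ of $S_\theta$ is a sum of i.i.d. terms $\xi_i$ with $|\xi_i|\ge c_0w(z_i)I_i$. By Cauchy–Schwarz,

$$\Big(\sum_i\xi_i^2\Big)^{1/2}\ge c_0\sum_i\frac{w(z_i)I_i}{\big(1+\sum_{j\ne i}I_j\big)^{1/2}} .$$

Since $Q_{\theta,\lambda}\le2P_\theta$, the density bounds and (6) give

$$n\,Q_{\theta,\lambda}(I_1=1)\le Cnh^s/m=Ch^{-4}.$$

In each fraction above, the numerator and denominator are independent. Jensen's inequality and (7) therefore show that coordinate $y$ contributes at least $c_0h^2\,n\,\mathbb E_\theta[v\mathbf 1_{Y=y}\mathbf 1_{X\in B}]$ to $A_\theta(\lambda)$. Summing over $y\in J$ and adding (11) gives

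$$n\,\mathbb E_\theta[v\mathbf 1_{Y\in J}]\le Ch^{-2}A .$$

Finally, $f_\theta(J|x)\,\mathbb E_\theta v=\mathbb E_\theta[v\mathbf 1_{Y\in J}]-\delta_\theta(v)$ and $f_\theta(J|x)\ge\frac12$. Hence

$$A\ge c_0h^2\,n\,\mathbb E_\theta v=-c_0h^2\,n\,\varphi_\theta'(\lambda)\qquad\text{for every }\theta .\tag{12}$$

*Step 4: integration.* Restrict (10) to $[0,\lambda_0]$, where $\varphi_\theta^n\ge\frac12$, sum over the tasks, and apply (12) with $\theta=\theta_0$:

$$\sum_\theta\mathcal E_\theta(x)\ge\frac{c_0h^2}2\,n\big(1-\varphi_{\theta_0}(\lambda_0)\big)\ge\frac{c_0h^2}2\big(1-\varphi_{\theta_0}(\lambda_0)^n\big)=\frac{c_0h^2}4 .$$

This holds for every $x$, and every $\rho_\theta(x)$ is bounded below by a constant. Since $s+4=k+2$, we conclude that $\tilde R_n\ge c_k(m/n)^{2/(k+2)}$.

It remains to pass to $R_n$. For $k\ge3$, the exponent is at most $2/5$, so the term $2k/\sqrt n$ in Lemma 1 is at most half of this bound once $n\ge C_km$. For $k=2$, the affinity $a_{12}=\sqrt{1/3}+\sqrt{1/6}$ is an absolute constant below $1$. The first bound in Lemma 1 is then exponentially small in $n$, and the same conclusion follows. ∎
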